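# On the private capacity of informationally degradable channels and the limits of approximate partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel is informationally degradable, or fully quantum less noisy, if its receiver always has at least as much mutual information with a quantum reference as its environment does. As for degradable channels, the quantum capacity $Q$ then equals the coherent information $Q^{(1)}$. We show that the analogy ends at the private capacity $P$: finite-dimensional informationally degradable channels satisfy $P\le 2Q$, and the ratio $P/Q$ takes every value in $[1,2)$. Next, we determine how far capacity bounds based on two approximate partial orders can be improved. For $\epsilon$-fully quantum less noisy channels we have $Q\le Q^{(1)}+\epsilon$ and $P\le 2(Q^{(1)}+\epsilon)$. For every $\epsilon\ge0$, both bounds can be approached simultaneously, even by channels that are exactly less noisy. For $\epsilon$-completely less noisy channels we have $Q-Q^{(1)}\le\epsilon$, $P-Q\le\epsilon/2$ and $P-P^{(1)}\le3\epsilon/2$, where $P^{(1)}$ is the private information, and all three constants are optimal. The examples are random networks combined with a symmetric side channel.

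## 1 Introduction

The quantum and private capacities of a channel $\mathcal N$ are the regularizations of its coherent information $Q^{(1)}$ and its private information $P^{(1)}$ [2]. They are usually hard to compute. Degradable channels are the best known exception, since for them [3, 4]
$$Q^{(1)}(\mathcal N)=P^{(1)}(\mathcal N)=Q(\mathcal N)=P(\mathcal N).\tag{1.1}$$

Parts of (1.1) survive if the receiver only dominates the environment in an entropic sense. Watanabe proved all of it for regularized less noisy channels [5]. Cross, Li and Smith proved $Q=Q^{(1)}$ for informationally degradable channels [6]. Hirche, Rouzé and Stilck França, who call the latter channels fully quantum less noisy, introduced approximate versions of these orders [1]. They showed in [1, Section 4.2] that
$$Q(\mathcal N)\le Q^{(1)}(\mathcal N)+\epsilon\tag{1.2}$$
if $\mathcal N$ is $\epsilon$-fully quantum less noisy, and that
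$$P(\mathcal N)\le P^{(1)}(\mathcal N)+2\epsilon\tag{1.3}$$
if it is also $\epsilon$-regularized more capable. Hirche and Leditzky later turned these statements into bounds for arbitrary channels [7].

Two questions arise. Can the constants be lowered, and is the second hypothesis of (1.3) needed? For $\epsilon=0$ it would be unnecessary if the fully quantum order implied the regularized one, a question raised in [1] and again in [8]. Several other orders have since been separated. There are nondegradable channels that are less noisy [9] and even completely less noisy [10], and the regularized order does not imply the complete one [11, 12]. However, the published informationally degradable channels that we know of are completely less noisy, and hence obey (1.1).

In this work we answer both questions. For informationally degradable channels we prove
$$Q(\mathcal N)\le P(\mathcal N)\le 2Q(\mathcal N),$$
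and our main result is that the factor $2$ is optimal. The complement of such a channel has no private information in one use, and yet its quantum capacity can be almost as large as that of the channel itself. We also show that the constants in (1.2) and (1.3) are optimal. Under the stronger hypothesis of the $\epsilon$-completely less noisy order, the constant in (1.2) remains optimal, while the optimal constant in (1.3) becomes $3/2$.

The upper bounds follow quickly from ideas in [6, 16], so the work lies in the examples. Their architecture follows earlier constructions of superadditivity: publicly announced random unitaries [14, 15], activation by a symmetric channel [13, 16], and a switch between two channels [13, 17]. The first of these two channels is a random tensor network in the sense of [18], designed so that the reference system controls whether the receiver or the environment is favored. Entropy estimates for such a network have additive errors, and therefore only give approximate orders. Our main technical step converts them into exact orders, by turning each hypothesis test of the environment into one of the receiver.

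Section 2 contains the upper bounds and states the main results. We construct the network in Section 3, establish the exact orders in Section 4 and estimate the capacities in Section 5.

**Some notations.** All systems are finite dimensional, $|A|$ is the dimension of $A$, and logarithms are natural. A channel $\mathcal N:A\to B$ has complement $\mathcal N^c:A\to E$ and adjoint $\mathcal N^*$. Identity operators and identity maps on other systems are implicit, and $X_A$ denotes a partial trace of $X$. A test is an operator $0\le T\le1$. In a *flagged mixture* of channels, the random choice is announced to both the receiver and the environment.

## 2 Partial orders and bounds on capacities

### 2.1 Comparing a channel with its complement

All the orders we need can be read off from one function. For an input state $\rho_{AR}$, let
$$f_{\mathcal N}(R)_\rho:=H(BR)-H(ER).$$
For a trivial reference we write $f(\emptyset)$. This is the coherent information, and its maximum is $Q^{(1)}$. The private information $P^{(1)}$ is the supremum of $f(\emptyset)-f(U)$ over classical $U$. The function $f$ is affine under flagged mixtures, and
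$$f(R)=-f(F)\qquad\text{if }\rho_{ARF}\text{ is pure}.\tag{2.1}$$
Applied to the pair $(\mathcal N,\mathcal N^c)$, the definitions of [1] take the following form.

> **Approximate orders.** Let $\epsilon\ge0$. The channel $\mathcal N$ is
> - *$\epsilon$-fully quantum less noisy* if $I(R:E)-I(R:B)=f(R)-f(\emptyset)\le\epsilon$ for all $\rho_{AR}$;
> - *$\epsilon$-less noisy* if the same holds for all classical $R$;
> - *$\epsilon$-completely less noisy* if $I(U:ER)-I(U:BR)=f(RU)-f(R)\le\epsilon$ for all $\rho_{UAR}$ with $U$ classical;
> - *$\epsilon$-regularized more capable* if $Q(\mathcal N^c)\le\epsilon$, and *$\epsilon$-regularized less noisy* if $P(\mathcal N^c)\le\epsilon$.
>
> For $\epsilon=0$ the prefix is dropped.

We will use the bounds [1], [7, Corollary 2.4]
$$P^{(1)}(\mathcal N)\le Q^{(1)}(\mathcal N)+Q^{(1)}(\mathcal N^c),\qquad P(\mathcal N)\le Q(\mathcal N)+Q(\mathcal N^c).\tag{2.2}$$
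The first shows that $P^{(1)}=Q^{(1)}$ for less noisy channels.

### 2.2 Upper bounds

The next proposition extends (1.2). Its proof combines the telescoping argument of [6] with the symmetrization behind the side channel bound of [16].

**Proposition 2.1.** *Let $\mathcal N$ be a quantum channel.*

*(i) If $\mathcal N$ is $\epsilon$-fully quantum less noisy, then*
$$\max\{Q(\mathcal N),Q(\mathcal N^c)\}\le Q^{(1)}(\mathcal N)+\epsilon,\qquad P(\mathcal N)\le2\big(Q^{(1)}(\mathcal N)+\epsilon\big).$$

*(ii) If $\mathcal N$ is $\epsilon$-completely less noisy, then*
$$Q(\mathcal N^c)\le\tfrac12\epsilon,\qquad P(\mathcal N)\le Q(\mathcal N)+\tfrac12\epsilon\le Q^{(1)}(\mathcal N)+\tfrac32\epsilon.$$

*Proof.* For an input to $n$ copies, put $R_i=B_{<i}E_{>i}$ and $R_i'=E_{<i}B_{>i}$. Telescoping gives
$$H(B^n)-H(E^n)=\sum_if(R_i)=\sum_if(R_i'),\tag{2.3}$$
where the $i$-th term refers to the $i$-th use of the channel. Under the assumption of (i), we have $f(R)\le Q^{(1)}+\epsilon$ for all states. By (2.1) the same bound holds for $-f(R)$. Now (i) follows from (2.3) and (2.2).

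For (ii), take any $\rho_{ARF}$ and apply a uniformly random Weyl operator, with label $U$, to $F$. The resulting state $\rho'$ has $f(RFU)_{\rho'}=f(RF)_\rho$ and $f(RF)_{\rho'}=f(R)_\rho$. Hence $f(RF)-f(R)\le\epsilon$ also for quantum $F$. In particular, (i) applies. If $F_i$ purifies $A_iR_iR_i'$, then
$$-f(R_i)-f(R'_i)=f(R_iF_i)-f(R_i)\le\epsilon.$$
Averaging the two sums in (2.3) gives $Q(\mathcal N^c)\le\epsilon/2$, and (2.2) completes the proof. ∎

### 2.3 Optimality of the bounds

Our main results state that none of these bounds can be improved. We defer their proofs to Section 5.

**Theorem 2.2.** *For all $a\ge0$, $\epsilon\ge0$ and $\delta>0$ there is a channel $\mathcal N$ that is less noisy and $\epsilon$-fully quantum less noisy, such that*
$$Q^{(1)}(\mathcal N)=P^{(1)}(\mathcal N)\le a+\delta,$$
$$\min\{Q(\mathcal N),Q(\mathcal N^c)\}\ge a+\epsilon-\delta,\qquad P(\mathcal N)\ge2(a+\epsilon)-\delta.$$

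**Theorem 2.3.** *For all $\epsilon,\delta>0$ there is a channel $\mathcal N$ that is less noisy and $\epsilon$-completely less noisy, such that*
$$P^{(1)}(\mathcal N)\le\delta,\quad Q(\mathcal N)\ge\epsilon-\delta,\quad Q(\mathcal N^c)\ge\tfrac12\epsilon-\delta,\quad P(\mathcal N)\ge\tfrac32\epsilon-\delta.$$

**Corollary 2.4.**

*(i) Among informationally degradable channels with $Q>0$, the ratio $P/Q$ is at most $2$ and takes every value in $[1,2)$. Both $P-P^{(1)}$ and $Q(\mathcal N^c)$ are unbounded on this class.*

*(ii) The constants in (1.2) and (1.3) are optimal.*

*(iii) For $\epsilon$-completely less noisy channels, the suprema of $Q-Q^{(1)}$, $P-Q$ and $P-P^{(1)}$ are $\epsilon$, $\epsilon/2$ and $3\epsilon/2$, respectively.*

*(iv) There are less noisy channels with arbitrarily small $P^{(1)}$ and, at the same time, arbitrarily large $Q$.*

*Proof.* Theorem 2.2 with $\epsilon=0$ and $a>0$ gives the unboundedness in (i), and ratios arbitrarily close to $2$. Flagged mixtures of such a channel with the identity are informationally degradable and have $Q>0$. Since $P$ and $Q$ are continuous [26], they attain all intermediate ratios. The upper bound is Proposition 2.1(i).

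For (ii), take $a=0$. By Proposition 2.1(i), the channel satisfies both hypotheses of (1.3) with parameter $\epsilon+\delta$. It has $Q-Q^{(1)}\ge\epsilon-2\delta$ and $P-P^{(1)}\ge2\epsilon-2\delta$. Taking $\epsilon$ large gives (iv). Finally, (iii) follows from Theorem 2.3 and Proposition 2.1(ii). ∎

By (i), the second hypothesis of (1.3) cannot be dropped. The fully quantum less noisy order implies neither the regularized less noisy nor the regularized more capable order, even with a dimension-independent additive error. By (iv), the less noisy order cannot replace the fully quantum one in (1.2).

## 3 Random networks with prescribed entropies

In this section we construct a channel with five input registers. When the reference purifies the registers in a set $J$ and the others are maximally mixed, $f(R)$ will be approximately a multiple of a prescribed number $\varphi(J)$.

### 3.1 The construction

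Let $\mathcal S$ be the family of the $16$ subsets of $[5]=\{1,\dots,5\}$ of odd size. For $S\in\mathcal S$ and $J\subseteq[5]$, put $\operatorname{maj}_S(J)=1$ if $|S\cap J|<|S|/2$, and $\operatorname{maj}_S(J)=-1$ otherwise. A *pattern* is a function
$$\varphi=\sum_{S\in\mathcal S}\alpha_S\operatorname{maj}_S,$$
given together with its coefficients. It satisfies $\varphi(J^c)=-\varphi(J)$. We call it rational or integer if the $\alpha_S$ are.

On sets $J$ of size $0,1,2$, the sums of $\operatorname{maj}_S$ over $|S|=1,3,5$ take the values $(5,3,1)$, $(10,10,4)$ and $(1,1,1)$, respectively. These vectors are linearly independent. Hence, for rational $x_0,x_1,x_2$, there is a rational pattern with value $x_j$ on all sets of size $j\le 2$. We denote it by $[x_0,x_1,x_2]$.

Fix an integer pattern $\varphi$, a positive integer $w\ge\sum_S|\alpha_S|$, and a power $d>1$ of $4$. Introduce systems $C_{i,S}$ for $i\in S$, and systems $B_S,E_S$, with
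$$|C_{i,S}|=d^w,\qquad|B_S|=d^{3w+\alpha_S/2},\qquad|E_S|=d^{3w-\alpha_S/2}.$$
The input is $A=A_1\cdots A_5$, where $A_i=\bigotimes_{S\ni i}C_{i,S}$ has dimension $d^{8w}$. We write $A_J=\bigotimes_{i\in J}A_i$, $B=\bigotimes_SB_S$ and $E=\bigotimes_SE_S$.

Let $U_i$ be a random unitary on $A_i$. Let $W_S:\bigotimes_{i\in S}C_{i,S}\to B_SE_S$ be a fixed isometry followed by a random unitary. All these unitaries are independent and uniform in the respective Clifford groups, which are finite unitary $2$-designs [25]. Set
$$V=\Big(\bigotimes_SW_S\Big)\Big(\bigotimes_iU_i\Big),\qquad\mathcal K_V(X)=\operatorname{Tr}_EVXV^\dagger,\qquad\mathcal K^c_V(X)=\operatorname{Tr}_BVXV^\dagger.$$
The channel $\mathcal K$ is the flagged mixture of the $\mathcal K_V$. Its flag, also denoted by $V$, lists all the unitaries, and $\mathbb E$ is the average over it. The dimensions $|B|$ and $|E|$ do not include the flag.

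We view $V$ as a tensor network. A *cut* places $B$, the $U_i$ with $i\in J$ and the $W_S$ with $S\in\mathcal T$ on one side. It places $E$ and the remaining tensors on the other side. The wires that cross it have total dimension $d^{c(J,\mathcal T)}$, where
$$c(J,\mathcal T)=\sum_{S\notin\mathcal T}\Big(w|S\cap J|+3w+\frac{\alpha_S}2\Big)+\sum_{S\in\mathcal T}\Big(w|S\setminus J|+3w-\frac{\alpha_S}2\Big).$$
Since $w\ge|\alpha_S|$, the choice $\mathcal T=\{S:\operatorname{maj}_S(J)=-1\}$ is a minimizer. The minimum equals
$$c(J)=c_0(J)+\tfrac12\varphi(J),\qquad c_0(J)=c_0(J^c)=48w+w\sum_S\min\{|S\cap J|,|S\setminus J|\}.\tag{3.1}$$
We have $d^{c(\emptyset)}=|B|$ and $d^{c([5])}=|E|$, and we put $r:=|B|/|E|=d^{\varphi(\emptyset)}$. Furthermore,
$$c(J)\ge c(\emptyset)\quad\text{for }J\ne[5],\qquad|c(J)-c(J')|\le8w\,|J\triangle J'|.\tag{3.2}$$
The first bound holds because $\|\varphi\|_\infty\le w$ and $c_0(J)\ge c_0(\emptyset)+w$ for $J\ne\emptyset,[5]$. The second holds because each $i$ belongs to eight sets $S$. Exchanging $B$ and $E$ replaces $\varphi$ by $-\varphi$, and $c(J)$ by $c(J^c)$.

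### 3.2 Entropies in the presence of a reference

We begin with the usual second moment computation for random tensor networks [18].

**Lemma 3.1.** *There are numbers $0\le\omega_J\le2^{16}d^{-c(J)}$ such that*
$$\mathbb E\,\mathcal K_V^*\mathcal K_V(X)=\sum_J\omega_JX_{A_J},\qquad\mathbb E\,(\mathcal K^c_V)^*\mathcal K^c_V(X)=\sum_J\omega_{J^c}X_{A_J}.$$

*Proof.* Let $\mathbb F$ denote the swap of two copies of a system. Consider a bipartite system $C_1C_2$ with dimensions $m_1,m_2$. Averaging $\mathbb F_{C_1}$ over a $2$-design on $C_1C_2$ gives $x+y\,\mathbb F_{C_1C_2}$, where
$$0\le x=\frac{m_1(m_2^2-1)}{m_1^2m_2^2-1}\le\frac1{m_1},\qquad0\le y=\frac{m_2(m_1^2-1)}{m_1^2m_2^2-1}\le\frac1{m_2}.$$
Apply this first to each $W_S$ and then to each $U_i$. Let $\mathcal T$ and $J$ record where the swap term is chosen. We obtain
$$\mathbb E\,(V^\dagger)^{\otimes2}\,\mathbb F_B\,V^{\otimes2}=\sum_J\omega_J\mathbb F_{A_J},\qquad 0\le\omega_J\le\sum_{\mathcal T}d^{-c(J,\mathcal T)}.$$
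Taking the trace against $X\otimes Y$ proves the first identity. The second follows from $\mathbb F_EV^{\otimes2}=\mathbb F_BV^{\otimes2}\mathbb F_A$. ∎

The next lemma moves positive operators from the input to the receiver, at a price set by the cuts.

**Lemma 3.2.** *Let $M_J\ge0$ be operators on $A_JR$. There is an operator $\widehat M_V\ge0$ on $BR$, depending on the flag, such that*
$$\mathbb E\operatorname{Tr}_B\widehat M_V=\sum_Jd^{c(J)}\operatorname{Tr}_{A_J}M_J$$
*and, for all $x>0$,*
$$\mathbb E\,V^\dagger(x+\widehat M_V)^{-1}V\le\Big(x+\sum_JM_J\Big)^{-1}.$$

*Proof.* For each $J$, expand the wires of the minimal cut in a basis. This gives
$$V=\sum_{k=1}^{d^{c(J)}}L_{J,k}\otimes K_{J,k},\qquad L_{J,k}:A_J\to B,\quad K_{J,k}:A_{J^c}\to E.$$
The two families involve different tensors, so they are independent.

The entries of each random tensor are orthogonal random variables with equal second moments. On either side, every input wire and every cut wire is a leg of such a tensor or runs directly to the output. Therefore $\mathbb E\,L_{J,k}^\dagger L_{J,l}=\lambda\delta_{kl}\mathbb 1$ and $\mathbb E\,K_{J,k}^\dagger K_{J,l}=\mu\delta_{kl}\mathbb 1$ for scalars $\lambda,\mu$. From $V^\dagger V=\mathbb 1$ we get $d^{c(J)}\lambda\mu=1$. We rescale so that $\lambda=1$ and $\mu=d^{-c(J)}$.

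Set $\widehat M_V=\sum_{J,k}L_{J,k}M_JL_{J,k}^\dagger$. The first claim is immediate. For a vector $v$ on $AR$, let $\xi=(x+\sum_JM_J)^{-1}v$. Then
$$Vv=\sqrt x\,(\sqrt x\,V\xi)+\sum_{J,k}L_{J,k}M_J^{1/2}\,\big(K_{J,k}M_J^{1/2}\xi\big).$$
The right side has the form $Gz$, where $G$ is a row of operators with $GG^\dagger=x+\widehat M_V$ and $z$ is the column of vectors in parentheses. Since $G^\dagger(GG^\dagger)^{-1}G$ is a projection,
$$\mathbb E\,\langle Vv,(x+\widehat M_V)^{-1}Vv\rangle\le\mathbb E\|z\|^2=x\|\xi\|^2+\sum_J\langle\xi,M_J\xi\rangle=\langle v,\xi\rangle.\qquad∎$$

The minimal cut formula for entropies needs corrections when the spectra involved are not flat, see e.g. [19]. Channel orders quantify over all states, so we use the following operator version. In this subsection, $O(1)$ denotes a quantity bounded by an absolute constant.

**Lemma 3.3.** *For every state $\rho_{AR}$,*
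$$\mathbb E\,H(\mathcal K_V(\rho))=\mathsf G_c(\rho)+O(1),\qquad\mathsf G_c(\rho):=-\operatorname{Tr}\rho\ln\sum_Jd^{-c(J)}\rho_{A_JR}.$$
*Consequently, $f_{\mathcal K}(R)=\mathsf G_{c_0+\varphi/2}-\mathsf G_{c_0-\varphi/2}+O(1)$.*

*Proof.* Put $M_J=d^{-c(J)}\rho_{A_JR}$ and $M=\sum_JM_J$. The support of $M$ contains that of $\rho$. As is standard in covering arguments, we use that the logarithm is operator concave and monotone. With Lemma 3.1 this gives, for $x>0$,
$$-\mathbb E\,H(\mathcal K_V(\rho))\le\operatorname{Tr}\rho\;\mathbb E\,V^\dagger\ln(x+\mathcal K_V(\rho))V\le\operatorname{Tr}\rho\ln(x+2^{16}M).$$
Letting $x\to0$ proves the lower bound.

For the upper bound, combine Lemma 3.2 with $\ln z=\int_0^\infty\big(\frac1{1+x}-\frac1{z+x}\big)dx$. This yields $\mathbb E\operatorname{Tr}\mathcal K_V(\rho)\ln\widehat M_V\ge\operatorname{Tr}\rho\ln M$, while $\mathbb E\operatorname{Tr}\widehat M_V=32$. Positivity of the relative entropy gives
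$$H(\mathcal K_V(\rho))\le-\operatorname{Tr}\mathcal K_V(\rho)\ln\widehat M_V+\ln\operatorname{Tr}\widehat M_V.$$
The average of the right side is at most $\mathsf G_c(\rho)+\ln32$. The last claim follows by exchanging $B$ and $E$. ∎

**Corollary 3.4.** *Let $\mathcal K$ and $\mathcal K'$ be built from patterns $\varphi$ and $\psi$, with the same $w$ and $d$.*

*(i) For all states, $|f_{\mathcal K}(R)-f_{\mathcal K'}(R)|\le\|\varphi-\psi\|_\infty\ln d+O(1)$ and $|f_{\mathcal K}(R)|\le\|\varphi\|_\infty\ln d+O(1)$.*

*(ii) If $\varphi(\emptyset)\ge0$, then $f_{\mathcal K}(\emptyset)\le\varphi(\emptyset)\ln d+O(1)$ for all states. If $\psi(\emptyset)=\varphi(\emptyset)$, then $f_{\mathcal K}(\emptyset)=f_{\mathcal K'}(\emptyset)+O(1)$ for all states.*

*(iii) If $A_J$ is maximally entangled with $R$ and $A_{J^c}$ is maximally mixed, then $f_{\mathcal K}(R)=\varphi(J)\ln d+O(1)$.*

*(iv) If all coefficients of $\psi$ are nonnegative, then $\mathcal K'$ is degradable.*

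*Proof.* Operator monotonicity gives $|\mathsf G_c-\mathsf G_{c'}|\le\|c-c'\|_\infty\ln d$, which implies (i).

For (ii), use $\rho_{A_J}\le\mathbb 1$ and (3.2). The operator $\sum_Jd^{-c(J)}\rho_{A_J}$ lies between $1/|B|+\rho_A/|E|$ and $31$ times that operator. The same holds with $B$ and $E$ exchanged, so
$$f_{\mathcal K}(\emptyset)=\operatorname{Tr}\rho_A\ln\frac{r+\rho_A}{1+r\rho_A}+O(1).$$
The main term depends on the pattern only through $r$, and is at most $\ln r$ if $r\ge1$.

In (iii), $\rho_{A_{J'}R}$ acts on the support of $\rho$ as the scalar $d^{-8w|J\triangle J'|}$. By (3.2), the term $J'=J$ is the largest one in $\mathsf G_c$. Thus $\mathsf G_c=c(J)\ln d+O(1)$, and likewise for the environment.

For (iv), write $B_S=E_S'C_S'$, where $E_S'$ has as many qubits as $E_S$. The swap of $E_S'$ and $E_S$ is a Clifford unitary. Composing $W_S$ with it therefore permutes the flags and preserves their distribution. The receiver obtains the output of the complement by discarding every $C_S'$ and applying these permutations to the flag. ∎

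## 4 From approximate to exact partial orders

The errors in Corollary 3.4 are small compared with $\ln d$. They are not small compared with $I(R:A)$, which can be arbitrarily close to zero. In this section we replace them by multiplicative errors.

Fix $\gamma\in(0,1)$ and add a little noise to the environment:
$$\mathcal E_V(X)=(1-\gamma)\mathcal K_V^c(X)+\gamma\,\frac{\mathbb 1_E}{|E|}\operatorname{Tr}X.$$
Let $\mathcal E$ be the flagged mixture of the $\mathcal E_V$.

**Proposition 4.1.** *Let $\varphi(\emptyset)>0$ and $\gamma\in(0,1)$. For all sufficiently large $d$, the following hold.*

*(i) For all c-q states $\rho_{UA}$, we have $I(U:E)_{\mathcal E}\le\gamma I(U:A)$.*

*(ii) If $\varphi(\emptyset)=\max_J\varphi(J)$, then for all references $R$ and all states $\rho_{AR}$,*
$$I(R:E)_{\mathcal E}\le I(R:B)_{\mathcal K}+\gamma I(R:A).$$

Here the outputs include the flag. By continuity it suffices to consider full-rank states, which we do throughout this section. We first prove three technical lemmas.

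### 4.1 Contraction of $\chi^2$-divergences

For $\tau>0$ and $u\in(0,1)$, let $\mathbb L_\tau(O)=u\tau O+(1-u)O\tau$. For an arbitrary operator $X$, define
$$q_\tau(X)=\operatorname{Tr}X^\dagger\mathbb L_\tau^{-1}(X)=\sup_O\big\{2\operatorname{Re}\operatorname{Tr}O^\dagger X-\operatorname{Tr}O^\dagger\mathbb L_\tau(O)\big\},\qquad g_\tau(X)=\int_0^1q_\tau(X)\,du.$$
The function $\sqrt{q_\tau}$ is a norm. Moreover, $q_\tau$ is decreasing and homogeneous of degree $-1$ in $\tau$. It does not increase when a channel is applied to both $\tau$ and $X$ [22], as one sees from the supremum and the Kadison–Schwarz inequality.

The form $g_\tau$ is the Bogoliubov–Kubo–Mori metric, that is, the Hessian of $\operatorname{Tr}\tau\ln\tau$. Taylor's formula, as in [23], and a change of variables give
$$D(\rho\|\sigma)=\int_0^\infty g_{\sigma+s\rho}(\rho-\sigma)\,\frac{ds}{(1+s)^2}\le g_\sigma(\rho-\sigma).\tag{4.1}$$

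**Lemma 4.2.** *Let $\sigma=\sigma_A\otimes\sigma_R$ be a state, and let $X$ be an operator on $AR$ with $X_R=0$. Then*
$$q_{\mathcal E(\sigma)}(\mathcal E(X))\le\kappa\,q_\sigma(X),\qquad\kappa:=\frac{2^{21}}{\gamma r}.$$

*Proof.* We have $\mathcal E_V(\sigma)\ge\frac{\gamma}{|E|}\mathbb 1\otimes\sigma_R$ and $\mathcal E_V(X)=(1-\gamma)\mathcal K_V^c(X)$. The map $\mathbb L_{\mathbb 1\otimes\sigma_R}$ acts only on $R$. Hence Lemma 3.1 gives
$$q_{\mathcal E(\sigma)}(\mathcal E(X))\le\frac{|E|}\gamma\,\mathbb E\,q_{\mathbb 1\otimes\sigma_R}(\mathcal K_V^c(X))=\frac{|E|}\gamma\sum_J\omega_{J^c}\,q_{\mathbb 1\otimes\sigma_R}(X_{A_JR}).$$
The term $J=\emptyset$ vanishes. In the other terms, $\omega_{J^c}\le2^{16}/|B|$ by (3.2), and
$$q_{\mathbb 1\otimes\sigma_R}(X_{A_JR})\le q_{\sigma_{A_J}\otimes\sigma_R}(X_{A_JR})\le q_\sigma(X).\qquad∎$$

**Lemma 4.3.** *Let $\rho=\rho_{AR}$, $\sigma=\rho_A\otimes\rho_R$ and $X=\rho-\sigma$. If $\kappa<1$, then*
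$$g_{\mathcal E(\rho+\sigma)}(\mathcal E(X))\le\frac{64}{\ln(1/\kappa)}\,I(R:A).$$

*Proof.* Fix $u$ and put $h(s)=q_{\sigma+s\rho}(X)$, a decreasing function. For $s>0$, let
$$O=\mathbb L_{\sigma+s\rho}^{-1}(X),\qquad X'=\mathbb L_\sigma(O),\qquad X''=s\,\mathbb L_\rho(O).$$
Then $X=X'+X''$, $q_\sigma(X')\le h(s)$ and $q_\rho(X'')=s^2|h'(s)|$.

The channel $\mathcal R(Y)=\rho_A\otimes Y_R$ maps both $\rho$ and $\sigma$ to $\sigma$. In particular $\mathcal R(X)=0$, so
$$X=\big(X'-\mathcal R(X')\big)+X''-\mathcal R(X'').$$
The first term has zero marginal on $R$, and $q_\sigma(X'-\mathcal R(X'))\le4h(s)$. The last satisfies $q_\sigma(\mathcal R(X''))\le q_\rho(X'')$. Apply Lemma 4.2 to the first term and data processing to the other two. Since $\rho+\sigma$ dominates both $\rho$ and $\sigma$, the triangle inequality gives
$$q_{\mathcal E(\rho+\sigma)}(\mathcal E(X))\le\Big(2\sqrt{\kappa h(s)}+2s\sqrt{|h'(s)|}\Big)^2\le8\kappa h(s)+8s^2|h'(s)|.$$
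Integrate against $ds/s$ over $[\kappa,1]$. Using $\kappa/s\le1$ and $\int_0^1s|h'(s)|\,ds\le\int_0^1h(s)\,ds$, we get
$$\ln(1/\kappa)\,q_{\mathcal E(\rho+\sigma)}(\mathcal E(X))\le16\int_0^1h(s)\,ds.$$
Now integrate over $u$. By (4.1), $\int_0^1g_{\sigma+s\rho}(X)\,ds\le4D(\rho\|\sigma)$, which proves the claim. ∎

### 4.2 Transferring tests to the receiver

The hockey-stick divergence is
$$\Delta_x(\rho\|\sigma)=\operatorname{Tr}(\rho-x\sigma)_+=\max_{0\le T\le1}\operatorname{Tr}T(\rho-x\sigma).$$
Lemma 4.3 will control the environment's divergence for bounded $x$. The next lemma deals with large $x$. It is the only place where we use that $\varphi$ is maximal at $\emptyset$.

**Lemma 4.4.** *Suppose that $\varphi(\emptyset)=\max_J\varphi(J)$. There is $L\ge2$, depending only on $\gamma$, such that for all $\rho=\rho_{AR}$, $\sigma=\rho_A\otimes\rho_R$ and $y\ge1$,*
$$\Delta_{Ly}(\mathcal E(\rho)\|\mathcal E(\sigma))\le\Delta_y(\mathcal K(\rho)\|\mathcal K(\sigma))+\frac\gamma2\,\Delta_y(\rho\|\sigma).$$

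*Proof.* Put $\eta=(\gamma/38)^2$. The letter $C$ denotes constants that depend only on $\gamma$. We repeatedly use that, for $T\ge0$ and $\zeta>0$,
$$(G+G')^\dagger T(G+G')\le(1+\zeta)\,G^\dagger TG+(1+\zeta^{-1})\,G'^\dagger TG'.\tag{4.2}$$

Take any family of tests on $ER$, indexed by the flag, and apply the adjoint of the added noise to it. We obtain tests $T_V$ with $T_V\ge\gamma\operatorname{Tr}_ET_V/|E|$. Define
$$T=\mathbb E\,V^\dagger T_VV,\qquad Y=\mathbb E\operatorname{Tr}_ET_V/|E|,\qquad\beta=\operatorname{Tr}T\sigma.$$
Then $0\le Y\le1$ and $\operatorname{Tr}Y\rho_R\le\beta/\gamma$. We must bound $\operatorname{Tr}T\rho-Ly\beta$ by the right side of the claimed inequality.

**Step 1: Removing the part that tests only $R$.** Let $\Gamma$ be the spectral projection of $Y$ onto $[0,2^{-16}\eta^2]$, and let $T_0=\Gamma T\Gamma$. By Markov's inequality, $\operatorname{Tr}\Gamma^\perp\rho_R\le C\beta$. From (4.2) we get
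$$T\le(1+\eta)T_0+(1+\eta^{-1})\Gamma^\perp,\qquad T_0\le2T+2\Gamma^\perp.$$
Since $\rho$ and $\sigma$ have the same marginal on $R$,
$$\operatorname{Tr}T\rho\le(1+\eta)\operatorname{Tr}T_0\rho+C\beta,\qquad\operatorname{Tr}T_0\sigma\le C\beta.\tag{4.3}$$

**Step 2: Splitting the test according to the cuts.** Give families $(O_V)_V$ of operators on $E$ the squared norm $\mathbb E\operatorname{Tr}O_V^\dagger O_V$. Give families $(O_J)_J$ of operators on $A_J$ the squared norm $\sum_J\operatorname{Tr}O_J^\dagger O_J$. Consider the maps
$$\Lambda\big((O_V)_V\big)=\mathbb E\,V^\dagger O_VV,\qquad\Lambda'\big((O_J)_J\big)=\sum_J\sqrt{\omega_{J^c}}\,O_J$$
into the Hilbert–Schmidt operators on $A$. Lemma 3.1 says that $\Lambda\Lambda^*=\Lambda'\Lambda'^*$. Hence $\Lambda=\Lambda'\Omega$ for some contraction $\Omega$.

Expand $(\Gamma T_V\Gamma)_V=\sum_je_j\otimes y_j$, with orthonormal $e_j$ and operators $y_j$ on $R$. Put $(O_J)_J=\sum_j\Omega(e_j)\otimes y_j$. The Gram matrix of the $\Omega(e_j)$ is at most the identity, so
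$$\sum_J\operatorname{Tr}_{A_J}O_J^\dagger O_J\le\sum_jy_j^\dagger y_j=\mathbb E\operatorname{Tr}_E(\Gamma T_V\Gamma)^2\le|E|\,\Gamma Y\Gamma.$$
The operators $Z_J=\sqrt{\omega_{J^c}}\,O_J$ on $A_JR$ therefore satisfy
$$T_0=\sum_JZ_J,\qquad\operatorname{Tr}_{A_J}Z_J^\dagger Z_J\le2^{16}d^{-c(J^c)}|E|\,\Gamma Y\Gamma.$$
In particular, $\|Z_\emptyset\|\le\eta$ by the choice of $\Gamma$.

Let $Z=\sum_{J\ne\emptyset}Z_J$, and let $\Pi$ be the spectral projection of $Z^\dagger Z$ onto $(\eta^2,\infty)$. Set $M_\emptyset=0$, and $M_J=32\eta^{-4}Z_J^\dagger Z_J$ for $J\neq\emptyset$. Since $Z^\dagger Z\le32\sum_{J\ne\emptyset}Z_J^\dagger Z_J$, we have
$$\|T_0\Pi^\perp\|\le2\eta,\qquad\Pi\le\eta^2\sum_JM_J,\qquad\operatorname{Tr}_{A_J}M_J\le C\,d^{-c(J^c)}|E|\,Y.\tag{4.4}$$

We also need that $\Pi$ avoids the large eigenvalues of $\rho_A$. The map $O\mapsto\rho_A^{1/2}O\rho_A^{1/2}$, from operators on $A_J$ to operators on $A$, has a positive Choi matrix of trace one. That matrix is at most the identity, which is the Choi matrix of $O\mapsto(\operatorname{Tr}O)\mathbb 1_A$. Thus $\rho_A^{1/2}M_J\rho_A^{1/2}\le\operatorname{Tr}_{A_J}M_J$. Together with (4.4) and (3.2), this gives
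$$\|\Pi\rho_A\Pi\|=\|\rho_A^{1/2}\Pi\rho_A^{1/2}\|\le C/r.\tag{4.5}$$

**Step 3: A test for the receiver.** Let $\widehat M_V$ be given by Lemma 3.2. Let $\Theta_V$ be the spectral projection of $\mathcal K_V(\rho_A)$ onto $[0,K/|B|]$, with $K$ to be chosen. Define
$$T_V'=\Theta_V\,\widehat M_V(1+\widehat M_V)^{-1}\,\Theta_V,\qquad T'=\mathbb E\,V^\dagger T_V'V.$$
By (4.2),
$$1-T_V'=\Theta_V^\perp+\Theta_V(1+\widehat M_V)^{-1}\Theta_V\le3\Theta_V^\perp+2(1+\widehat M_V)^{-1}.$$
Lemma 3.2 and (4.4) give
$$\mathbb E\,V^\dagger(1+\widehat M_V)^{-1}V\le(1+\eta^{-2}\Pi)^{-1}.$$
Since $\Theta_V^\perp\le|B|\,\mathcal K_V(\rho_A)/K$, Lemma 3.1 and (3.2) give
$$\mathbb E\,V^\dagger\Theta_V^\perp V\le2^{21}(1+r\rho_A)/K.$$
Using (4.5), we conclude that $\Pi(1-T')\Pi\le2\eta^2+C/K$.

Fix $K$, depending only on $\gamma$, so that this is at most $4\eta^2$. As $(1-T')^2\le1-T'$, we get $\|\Pi(1-T')\|\le2\eta$. With (4.4) it follows that
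$$\|T_0(1-T')\|\le4\eta.\tag{4.6}$$

It remains to see that the new test rarely accepts $\sigma$. The definition of $\Theta_V$, Lemma 3.2 and (4.4) imply
$$\operatorname{Tr}T'\sigma\le\frac K{|B|}\,\mathbb E\operatorname{Tr}\widehat M_V\rho_R\le C\sum_J\frac{d^{c(J)}|E|}{d^{c(J^c)}|B|}\operatorname{Tr}Y\rho_R=C\sum_Jd^{\varphi(J)-\varphi(\emptyset)}\operatorname{Tr}Y\rho_R\le C\beta.\tag{4.7}$$
The last inequality uses the assumption on $\varphi$.

**Step 4: Comparing the two tests.** Let $N=(1-T')T_0(1-T')$. By (4.6), $0\le N\le4\eta$. From (4.2) and $T'T_0T'\le T'$ we obtain
$$N\le2T_0+2T',\qquad T_0\le(1+\sqrt\eta)\,T'+(1+\eta^{-1/2})N.$$
The first inequality, with (4.3) and (4.7), gives $\operatorname{Tr}N\sigma\le C\beta$. By the definition of $\Delta_y$,
$$\operatorname{Tr}T'\rho\le\Delta_y(\mathcal K(\rho)\|\mathcal K(\sigma))+Cy\beta,\qquad\operatorname{Tr}N\rho\le4\eta\,\Delta_y(\rho\|\sigma)+Cy\beta.$$
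Insert these bounds into (4.3) and use $\Delta_y(\mathcal K(\rho)\|\mathcal K(\sigma))\le\Delta_y(\rho\|\sigma)$. Since $(1+\eta)(1+\sqrt\eta)\le1+3\sqrt\eta$ and $4\eta(1+\eta)(1+\eta^{-1/2})\le16\sqrt\eta$, we arrive at
$$\operatorname{Tr}T\rho\le\Delta_y(\mathcal K(\rho)\|\mathcal K(\sigma))+19\sqrt\eta\,\Delta_y(\rho\|\sigma)+Cy\beta.$$
The claim follows with $L=\max\{C,2\}$. ∎

*Proof of Proposition 4.1.* Since $\varphi(\emptyset)>0$, we have $\kappa\to0$ as $d\to\infty$. Lemma 4.2 with trivial $R$, together with (4.1) and homogeneity, shows that $D(\mathcal E(\rho)\|\mathcal E(\sigma))\le\kappa D(\rho\|\sigma)$ for states on $A$. Averaging over an ensemble proves (i) once $\kappa\le\gamma$.

For (ii) we use Frenkel's formula [20] in the form given in [21]:
$$D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\Delta_x(\rho\|\sigma)}x+\frac{\Delta_x(\sigma\|\rho)}{x^2}\Big)dx.\tag{4.8}$$
Let $\tau=(\rho+\sigma)/2$. For $z=2x/(1+x)$ we have $\Delta_z(\rho\|\tau)=\Delta_x(\rho\|\sigma)/(1+x)$ and $dz/z=dx/(x(1+x))$. Hence, by (4.8) and (4.1),
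$$\frac1{18}\int_1^2\Delta_x(\rho\|\sigma)\,dx\le D(\rho\|\tau)\le\frac12\,g_{\rho+\sigma}(\rho-\sigma).$$
The same holds with $\rho$ and $\sigma$ exchanged. As $\Delta_x$ is nonincreasing in $x$, we also have
$$\int_1^L\Delta_x\frac{dx}x\le(L-1)\int_1^2\Delta_x\,dx,\qquad\int_1^\infty\Delta_x\frac{dx}{x^2}\le\int_1^2\Delta_x\,dx.$$
Any two states therefore satisfy
$$D(\rho\|\sigma)\le9L\,g_{\rho+\sigma}(\rho-\sigma)+\int_1^\infty\Delta_{Ly}(\rho\|\sigma)\frac{dy}y.$$

Apply this to $\mathcal E(\rho_{AR})$ and $\mathcal E(\rho_A\otimes\rho_R)$. Bound the first term by Lemma 4.3, and the second by Lemma 4.4 and (4.8). This gives
$$I(R:E)_{\mathcal E}\le I(R:B)_{\mathcal K}+\Big(\frac\gamma2+\frac{576\,L}{\ln(1/\kappa)}\Big)I(R:A).$$
Since $L$ depends only on $\gamma$, the bracket is at most $\gamma$ for large $d$. ∎

## 5 Activation by a symmetric side channel

We now attach a side channel that carries the reference system. It preserves the single-letter orders, but lets codes use the values of $\varphi$ on nonempty sets. Define
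$$q_+=\tfrac12\big(\varphi(\{1\})+\varphi(\{3\})\big),\qquad q_-=-\tfrac12\big(\varphi(\{1,2\})+\varphi(\{3,4\})\big).$$

**Proposition 5.1.** *Let $\varphi,\psi$ be rational patterns with $\varphi(\emptyset)>0$, and let $\delta>0$. There is a less noisy channel $\mathcal N$ with*
$$Q^{(1)}(\mathcal N)\le\varphi(\emptyset)+\delta,\quad Q(\mathcal N)\ge q_+-\delta,\quad Q(\mathcal N^c)\ge q_--\delta,\quad P(\mathcal N)\ge q_++q_--\delta,$$
*which also has the following properties.*

*(a) If $\varphi(\emptyset)=\max\varphi$, then $\mathcal N$ is fully quantum less noisy.*

*(b) If $\varphi(\emptyset)=\psi(\emptyset)=\max\psi$, then $\mathcal N$ is $(\|\varphi-\psi\|_\infty+\delta)$-fully quantum less noisy.*

*(c) If $\psi$ has nonnegative coefficients, then $\mathcal N$ is $(2\|\varphi-\psi\|_\infty+\delta)$-completely less noisy.*

*Proof.* **Step 1: The orders.** Choose a positive integer $n$ such that $n\varphi$ and $n\psi$ are integer patterns. Build $\mathcal K$ and $\mathcal K'$ from them, with common $w$ and $d$.

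Let $\widetilde{\mathcal K}$ be obtained from $\mathcal K$ by dilating the added noise on $E$ and handing the dilating system to the receiver. Its complement is $\mathcal E$, and $\mathcal K$ is a degraded version of it.

If $F$ purifies $AR$, then $f(R)=H(EF)-H(ER)$ for each value of the flag. The noise moves the states on $EF$ and $ER$ by at most $\gamma$ in trace distance, and fixes the marginals on $F$ and $R$. By the continuity bound for conditional entropy [24, Lemma 2], each entropy changes by at most $2\gamma\ln|E|+2\ln2$. Thus
$$f_{\widetilde{\mathcal K}}=f_{\mathcal K}+O(\gamma w\ln d)+O(1).$$

Put $p=1/(n\ln d)$. Let $\mathcal N_0$ be the flagged mixture of $\widetilde{\mathcal K}$, the identity channel and the $50\%$ erasure channel, with probabilities $p(1-\gamma)$, $p\gamma$ and $1-p$. The erasure channel has $f=0$, and the identity has $|f|\le\ln|A|=40w\ln d$. Therefore
$$f_{\mathcal N_0}=\frac{f_{\mathcal K}}{n\ln d}+O(\gamma w)+O(1/\ln d),\tag{5.1}$$
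uniformly in the state and the reference. We first choose $\gamma$ small and then $d$ large, so that all errors are as small as needed and Proposition 4.1 applies.

By data processing, the channel $\mathcal N_0$ satisfies
$$I(R:B)-I(R:E)\ge p(1-\gamma)\big(I(R:B)_{\mathcal K}-I(R:E)_{\mathcal E}\big)+p\gamma I(R:A).$$
By Proposition 4.1, the right side is nonnegative for classical $R$, and for all $R$ under the assumption of (a). So $\mathcal N_0$ is less noisy and satisfies (a). The bound on $Q^{(1)}(\mathcal N_0)$ follows from (5.1) and Corollary 3.4(ii).

For (b), build $\mathcal N_0'$ from $\mathcal K'$ in the same way. For large $d$ it is fully quantum less noisy, by (a). Equation (5.1) and Corollary 3.4(i),(ii) then give
$$f_{\mathcal N_0}(R)-f_{\mathcal N_0}(\emptyset)\le f_{\mathcal N_0'}(R)-f_{\mathcal N_0'}(\emptyset)+\|\varphi-\psi\|_\infty+\delta\le\|\varphi-\psi\|_\infty+\delta.$$
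For (c), $\mathcal K'$ is degradable by Corollary 3.4(iv), so $f_{\mathcal K'}(RU)\le f_{\mathcal K'}(R)$. Applying Corollary 3.4(i) and (5.1) to both terms proves (c) for $\mathcal N_0$.

**Step 2: The side channel.** Fix an integer $k$. Let $\Sigma$ be a channel with two input registers, each of dimension $|A_1|^{2k}$. It sends one to the receiver and the other to the environment, according to an announced fair coin. By symmetry, $f_\Sigma=0$ for every reference.

Let $\mathcal N=\mathcal N_0\oplus\Sigma$ be the direct sum, which first measures the summand in which the input lies. Its complement is $\mathcal N_0^c\oplus\Sigma^c$. Suppose the first summand occurs with probability $p_0$ and leaves the state $\rho_0$. Then
$$f_{\mathcal N}(R)_\rho=p_0\,f_{\mathcal N_0}(R)_{\rho_0}.$$
Hence $\mathcal N$ inherits the orders of Step 1 and the bound on $Q^{(1)}$.

**Step 3: The rates.** Use $\mathcal N$ as $\mathcal N_0$ a total of $k$ times, and once as $\Sigma$. Given $k$ states on $ARR'$, feed the systems $A$ into the copies of $\mathcal N_0$. Feed all systems $R$ into one register of $\Sigma$, and all systems $R'$ into the other. Each of the $k$ states contributes
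$$\tfrac12\big(H(BR)-H(ER')\big)+\tfrac12\big(H(BR')-H(ER)\big)=\tfrac12\big(f_{\mathcal N_0}(R)+f_{\mathcal N_0}(R')\big)\tag{5.2}$$
to the coherent information.

Let $R=R_1R_2$ and $R'=R_3R_4$. Take $A_iR_i$ maximally entangled for $i\le4$, and $A_5$ maximally mixed. Apply independent, uniformly random Weyl operators to $R_2$ and $R_4$. Call the resulting states $\rho_v$ and their average $\bar\rho$.

In each $\rho_v$, the system $R$ purifies $A_1A_2$ and $R'$ purifies $A_3A_4$. In $\bar\rho$, the systems $R_2$ and $R_4$ are decoupled, so $R$ purifies only $A_1$ and $R'$ purifies only $A_3$. By Corollary 3.4(iii) and (5.1), the quantity (5.2) is arbitrarily close to $-q_-$ for each $\rho_v$, and to $q_+$ for $\bar\rho$.

The input $\bar\rho^{\otimes k}$ gives the bound on $Q(\mathcal N)$, and $\rho_v^{\otimes k}$ gives the bound on $Q(\mathcal N^c)$. The private information of an ensemble is the coherent information of its average minus the average coherent information. Hence $k$ independent copies of the ensemble $\{\rho_v\}$ give the bound on $P(\mathcal N)$. All three rates carry a factor $k/(k+1)$, and we take $k$ large. ∎

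It remains to choose the patterns.

*Proof of Theorem 2.2.* Choose rationals $a'>a$ and $0\le\epsilon'\le\epsilon$ close to $a$ and $\epsilon$, with $\epsilon'<\epsilon$ unless $\epsilon=0$. Take
$$\varphi=[a',\ a'+\epsilon',\ -a'-\epsilon'],\qquad\psi=[a',\ a',\ -a'].$$
Then $q_+=q_-=a'+\epsilon'$. Also $\varphi(\emptyset)=\psi(\emptyset)=\max\psi$ and $\|\varphi-\psi\|_\infty=\epsilon'$. Apply Proposition 5.1 with a sufficiently small error. The required order follows from (a) if $\epsilon=0$, and from (b) if $\epsilon>0$. ∎

*Proof of Theorem 2.3.* Choose a rational $\epsilon'\in(0,\epsilon)$ close to $\epsilon$, and a small rational $a\in(0,1)$. Take
$$\psi=\frac{\epsilon'}4\big(\operatorname{maj}_{\{1,2,5\}}+\operatorname{maj}_{\{3,4,5\}}\big),\qquad\varphi=\psi+\frac{\epsilon'}2\,[2a-1,\ 1,\ -1].$$
The pattern $\psi$ equals $\epsilon'/2$ on $\emptyset$ and on singletons, and vanishes on $\{1,2\}$ and $\{3,4\}$. Hence $\varphi(\emptyset)=a\epsilon'$, $q_+=\epsilon'$ and $q_-=\epsilon'/2$. Since $2\|\varphi-\psi\|_\infty=\epsilon'$, Proposition 5.1(c) with a sufficiently small error proves the claim. ∎

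**Remark 5.2.** Consider the channel constructed for Theorem 2.2 with $\epsilon=0$, $a>0$ and small $\delta$. Use a single state $\rho_v$, and put a pure product state in the rest of $\Sigma$. This input to $\mathcal N\otimes\mathcal N$ has negative coherent information. Thus the tensor square of an informationally degradable channel need not even be less noisy, which answers the question in [8, Remark III.4].

## 6 Conclusions

We have determined what the fully quantum and the complete less noisy orders guarantee about the size of the quantum and private capacities, relative to the coherent information. Informational degradability removes the regularization from the quantum capacity, but fixes the private capacity only up to a factor of two. The constants in (1.2) and (1.3) cannot be lowered under the hypotheses of [1]. Under the complete order, the second constant improves to exactly $3/2$.

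Some questions remain. Our channels have very large dimensions, and we do not know whether a finite-dimensional informationally degradable channel can attain $P=2Q>0$ exactly. It would be interesting to find the largest ratio for a given input dimension. Our examples also concern only the entropic orders. They do not determine the best constants in the dimension-dependent bounds for channels that are approximately degradable in diamond norm.
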